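# How Many Dimensions Does a Graph Generator Need? Near-Optimal Bounds for Bounded-Degree Client Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph-relational federated learning keeps clients distinguishable by asking a graph generator to recover their relation graph from inner products of their embeddings. We study the dimension this requires in the worst case over graphs with $n$ clients and maximum degree $\Delta$, for $\Delta$ above an absolute constant. With one scalar bias in the generator, exact reconstruction takes $\Theta(\min\{n,\Delta^{3/2}+\sqrt{n\Delta}\})$ dimensions when $n\le\Delta^3$. When $n\ge\Delta^3$, it takes $\Omega(\Delta^2\log n/\log\Delta)$ dimensions. Thus the $O(\Delta^2\log n)$ bound of Frankl and Maehara (1988) is optimal up to a factor $\log\Delta$ in the second range, while a new construction improves on it in the first. The lower bounds hold for every symmetric score matrix with at most one negative eigenvalue, which covers Euclidean, spherical and hyperbolic embeddings with client-specific thresholds. We also give a lower bound for approximate reconstruction, and graphs on which exact reconstruction by distance is incompatible with embeddings being close to their neighborhood averages.**

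***Index Terms*—Personalized federated learning, graph auto-encoders, embedding dimension, sphericity, spherical codes.**

## I. Introduction

Personalized federated learning has to share information among clients without erasing their differences. Hypernetwork methods represent each client by an embedding, from which a shared network produces that client's model [2]. When the clients are related by a graph, a graph neural network can mix the embeddings of neighbors. Repeated mixing, however, tends to make the embeddings alike [3].

Lin, Lan, He and Li [1] protect client uniqueness in their framework *Panacea* with a *graph generator*. As in a graph auto-encoder [4], the generator must recover the relation graph from inner products of embeddings. Their experiments use dimension 100 for every graph, and their theory does not treat the generator. This leaves a basic question: *how large must the embeddings be for the generator to succeed?*

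Two classical answers are far apart. If every client has separate source and target vectors, $2\Delta+1$ dimensions suffice at maximum degree $\Delta$ [5], [6]. With one vector per client and a threshold, random projection gives $O(\Delta^2\log n)$ [7]. One might suspect that the square is an artifact of random projection, which preserves values although only signs are needed.

This paper shows that the square is necessary, and determines the worst-case dimension up to a constant factor whenever $n$ is polynomial in $\Delta$. For sufficiently large $\Delta$ and a generator with a scalar bias, the dimension for exact reconstruction is as follows.

| Number of clients | Worst-case dimension |
|---|---|
| $\Delta<n\le\Delta^{3/2}$ | $\Theta(n)$ |
| $\Delta^{3/2}\le n\le\Delta^2$ | $\Theta(\Delta^{3/2})$ |
| $\Delta^2\le n\le\Delta^3$ | $\Theta(\sqrt{n\Delta})$ |
| $\Delta^3\le n\le\Delta^{A}$, $A$ fixed | $\Theta_A(\Delta^2)$ |
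| any $n\ge\Delta^3$ | $\Omega(\Delta^2\log n/\log\Delta)$ and $O(\Delta^2\log n)$ |

There are three contributions. First, we give an algorithm that turns a suitable spherical code into an embedding of any bounded-degree graph, in the same dimension. For example, every graph of maximum degree $\sqrt n$ embeds in dimension $O(n^{3/4})$. Second, we construct graphs from whose embeddings a spherical code can be extracted. This gives the lower bounds, including for hyperbolic embeddings and for approximate reconstruction. Third, we show that on some graphs exact reconstruction by distance contradicts the consistency condition used in the robustness analysis of [1].

## II. Related Work

**Geometric representations of graphs:** The least dimension in which a graph is a threshold graph of Euclidean distances is its *sphericity*. Frankl and Maehara [7] bounded it by $O(\lambda^2\log n)$, where $-\lambda\ge-\Delta$ is the least adjacency eigenvalue. For thresholded inner products, Reiterman, Rödl and Šiňajová [8] showed that most graphs need dimension $\Omega(n)$ and that some cubic graphs need $\Omega(\log n/\log\log n)$. Complete bipartite graphs have linear sphericity [9], and Bilu and Linial [10] gave spectral lower bounds. We know of no earlier lower bound exceeding order $\Delta\log n$.

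**Node embeddings:** Seshadhri et al. [11] identified limitations of low-rank inner-product models. Chanpuriya et al. [6] obtained exact embeddings of bounded-degree graphs using two vectors per node, in the spirit of [5]. Avdiukhin et al. [12] studied embeddings that preserve nearest neighbors, with a lower bound linear in the number of neighbors. Our quadratic bound also applies to separating neighbors from non-neighbors by rank.

**Spherical codes:** We claim no novelty for the coding bounds in Lemma III.7, which we prove for completeness. They are of the type of [13]–[15]. The exponent $3/2$ occurs for binary codes in [16], and related transitions occur for second eigenvalues in [17], [18]. Lemma III.4 adapts the classical elliptic-quadric code [19].

**Proof techniques:** Our hard graphs combine the rigidity of complete bipartite graphs [9] with expansion. Lemma III.5 adapts the conformal centering used for geometric separators [20]. Placing vertices one at a time under linear constraints goes back to orthogonal representations [21]. The new ingredients are the two reductions between graphs and codes, Lemmas III.3 and III.6.

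## III. Proposed Framework: Embedding Through Spherical Codes

### A. Problem Formulation and Notations

The relation graph $\mathcal G$ is simple and undirected, with $n$ clients, adjacency matrix $\mathbf A$ and maximum degree at most $\Delta$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

A generator computes a symmetric score matrix $T$ and predicts an edge $uv$ with probability $1/(1+e^{-T_{uv}})$. A pair $u\ne v$ is *correct* if it is an edge with $T_{uv}>0$ or a non-edge with $T_{uv}<0$. Otherwise it is an *error*. Every error costs at least $\log2$ in cross-entropy. Conversely, scaling an error-free score drives the loss over distinct pairs to zero.

The generator of [1] is $T_{uv}=\langle z_u,z_v\rangle$ with $z_u\in\mathbb R^k$. At most $k+1$ vectors in $\mathbb R^k$ are pairwise obtuse, and $\mathcal G$ has an independent set of size at least $n/(\Delta+1)$. This generator therefore needs $k\ge n/(\Delta+1)-1$ on every graph. Our upper bounds add a scalar bias. Our lower bounds allow much more.

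**Definition:** A *geometric score of dimension $k$* is a symmetric matrix with at most $k$ positive eigenvalues and at most one negative eigenvalue.

For $k$-dimensional embeddings and arbitrary reals $\beta_u$, each of
$$\langle z_u,z_v\rangle+\beta_u+\beta_v,\qquad \beta_u+\beta_v-\|z_u-z_v\|^2,\qquad \beta_u\beta_v-\cosh d_{\mathbb H}(z_u,z_v)$$
is a geometric score of dimension $k+1$. Here $d_{\mathbb H}$ is hyperbolic distance, and the last claim follows from the hyperboloid model.

Ranking is covered too. Suppose each client $u$ has a threshold $\theta_u$ strictly below its inner products with neighbors and strictly above those with non-neighbors. Then $\langle z_u,z_v\rangle-(\theta_u+\theta_v)/2$ is error-free. The same argument applies to squared distances.

Let $k_{\rm geo}(n,\Delta)$ be the least $k$ such that every such graph has an error-free geometric score of dimension $k$. Define $k_{\cos}(n,\Delta)$ likewise, allowing only $T_{uv}=\langle z_u,z_v\rangle-\theta$ with unit vectors $z_u\in\mathbb R^k$ and one bias $\theta\ge0$. Then $k_{\rm geo}\le k_{\cos}$.

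### B. Our Construction

Fix
$$c_0=\frac1{20000},\qquad \varepsilon_0=\frac{c_0}{\Delta},\qquad t=10\varepsilon_0,\qquad \rho=\frac{c_0}{\min\{\Delta,\log 2n\}}.\tag{1}$$
We start with a codebook of unit vectors whose pairwise inner products lie in $[-\rho,\varepsilon_0]$. Negative inner products may be far larger in magnitude than $1/\Delta$, and this is what saves dimensions.

Each client draws a codeword and corrects it using its earlier neighbors. All coefficients are nonnegative, so a large negative inner product never becomes a large positive one.

**Algorithm 1: Sequential embedding.**

For $u=1,\dots,n$:

1. Let $P(u)$ be the set of neighbors $v<u$.
2. Draw $y_u$ uniformly from the unused codewords.
3. Find $\alpha_u\in[0,5/4]$ and $\beta_{uv}\ge0$ with $\sum_v\beta_{uv}\le1/4$ such that
$$z_u=\alpha_uy_u+\sum_{v\in P(u)}\beta_{uv}z_v\tag{2}$$
is a unit vector with $\langle z_u,z_v\rangle=t$ for every $v\in P(u)$.

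Return the embeddings and the bias $\theta=3t/4$.

### C. Theoretical Analysis

**Theorem III.1 (Exact reconstruction):** There is an absolute constant $\Delta_0$ such that the following hold for $\Delta_0\le\Delta<n$.

(a) If $n\le\Delta^3$ and $D=\min\{n,\Delta^{3/2}+\sqrt{n\Delta}\}$, then
$$cD\le k_{\rm geo}\le k_{\cos}\le CD.$$

(b) If $n\ge\Delta^3$ and $\ell=\log n/\log\Delta$, then
$$c\Delta^2\ell\le k_{\rm geo}\le k_{\cos}\le C\Delta^2\min\{\log n,\ell^2\}.$$

The upper bounds are attained by unit vectors with inner product $t=1/(2000\Delta)$ on edges and at most $t/2$ on non-edges.

**Theorem III.2 (Approximate reconstruction):** For $\Delta\ge\Delta_0$ and $n\ge\Delta^4$, there is a graph with $n$ vertices, maximum degree at most $\Delta$ and edge set $\mathcal E$ with the following property. For every $\eta\in[1/\Delta,c]$, every geometric score with at most $\eta|\mathcal E|$ errors has dimension
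$$k\ge\frac{c\log n}{\eta^2\log(1/\eta)}.$$

**From codes to graphs:** We begin with the upper bounds.

**Lemma III.3:** Assume $n\ge1/\varepsilon_0$, and suppose that $\mathbb R^k$ contains $4n$ unit vectors with pairwise inner products in $[-\rho,\varepsilon_0]$. On a suitable half of these vectors, Algorithm 1 completes with probability at least $1/2$. Its output has inner product $t$ on edges and at most $t/2$ on non-edges.

*Proof of Lemma III.3:* Write $w(y,y')=\max\{0,-\langle y,y'\rangle\}$. The entries of a Gram matrix have nonnegative sum, so the average row sum of $w$ is at most $1+4n\varepsilon_0\le5n\varepsilon_0$. Keep a set $\mathcal C$ of $2n$ codewords with row sums at most $nt$. At least $n$ of them are unused at each draw. Hence
$$\mathbb E[w(y_u,y)\mid\text{past}]\le t\qquad(y\in\mathcal C).\tag{3}$$

By (2) and induction, $z_u=\sum_{j\le u}R_{uj}y_j$ with $R_{uj}\ge0$ and $\sum_jR_{uj}\le2$. Define
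$$f_u(y)=\sum_jR_{uj}w(y_j,y)=\alpha_uw(y_u,y)+\sum_{v\in P(u)}\beta_{uv}f_v(y).$$
For all $y\in\mathcal C$ we have $0\le f_u(y)\le2\rho$ and $\langle z_u,y\rangle\ge-f_u(y)$. For unused $y$ we also have $\langle z_u,y\rangle\le2\varepsilon_0$.

We perform step $u$ only if
$$\sum_{v\in P(u)}f_v(y)\le\frac1{20}\qquad\text{for all }y\in\mathcal C.\tag{4}$$
Otherwise we stop and set $f_u,\dots,f_n$ to zero.

*Step 1: condition (4) makes the step feasible.* Assume the earlier vectors have the claimed inner products. If $P(u)$ is empty, take $\alpha_u=1$. Otherwise write the Gram matrix of $(z_v)_{v\in P(u)}$ as $I+t\mathbf 1\mathbf 1^\top-F$. The matrix $F$ is symmetric and entrywise nonnegative.

Since $-\langle z_v,z_{v'}\rangle\le\sum_jR_{vj}f_{v'}(y_j)$, condition (4) bounds the row sums of $F$ by $t\Delta+1/10\le1/2$. Thus $K=(I-F)^{-1}$ is symmetric and entrywise nonnegative, with row sums at most 2.

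Let $g_v=\langle y_u,z_v\rangle$. For $\alpha\in[0,5/4]$, the edge equations are solved by
$$\beta=K\big(t(1-s)\mathbf 1-\alpha g\big),\qquad s=\frac{t\,\mathbf 1^\top K\mathbf 1-\alpha\,\mathbf 1^\top Kg}{1+t\,\mathbf 1^\top K\mathbf 1},\tag{5}$$
and this solution has $\mathbf 1^\top\beta=s$. By (4), $s\le2t\Delta+1/8\le1/4$. Also $\alpha g_v\le t/4$, so $\beta\ge0$ and $s\ge0$.

The norm of (2) is continuous in $\alpha$, at most $1/4$ at $\alpha=0$, and at least 1 at $\alpha=5/4$. Choose $\alpha_u$ to make it 1. For every earlier non-neighbor $v'$,
$$\langle z_u,z_{v'}\rangle\le\tfrac54\cdot2\varepsilon_0+\tfrac14t=t/2.$$

*Step 2: the process does not stop.* If $\Delta\le\log2n$, then (4) always holds, since $2\rho\Delta=2c_0$. Assume therefore that $\rho=c_0/\log2n$.

The matrix $K$ is determined before $y_u$ is drawn. By (3), $\mathbb E[f_v(y_u)\mid\text{past}]\le2t$. Using $-g_v\le f_v(y_u)$ in (5), we get $\mathbb E[\beta_{uv}\mid\text{past}]\le2(t+\frac54\cdot2t)=7t$. Consequently
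$$\mathbb E[f_u(y)\mid\text{past}]\le2t+7t\sum_{v\in P(u)}f_v(y).\tag{6}$$
This also holds after stopping.

Fix a vertex $i$ and a codeword $y$. Let $\chi$ be the indicator vector of the neighbors of $i$, and put $\pi=(I-14t\mathbf A)^{-1}\chi$. Since $14t\Delta\le1/2$, the geometric series gives
$$\pi\ge\chi,\qquad\|\pi\|_\infty\le2,\qquad\|\pi\|_1\le2\Delta,\qquad7t\mathbf A\pi\le\pi/2.$$
Let $X=\sum_u\pi_uf_u(y)$ and $W=\sum_u\pi_u\mathbb E[f_u(y)\mid\text{past}]$. By (6), $W\le4t\Delta+X/2$.

The summands of $X$ lie in $[0,4\rho]$, and $e^x\le1+(e-1)x$ on $[0,1]$. Successive conditioning gives
$$\mathbb E\exp\frac{X-(e-1)W}{4\rho}\le1.$$
Apply Markov's inequality and a union bound over the $2n^2$ pairs $(i,y)$. With probability at least $1/2$, all of them satisfy $X-(e-1)W\le8\rho\log2n$. As $1-(e-1)/2>1/8$, they then satisfy
$$X\le8(7t\Delta+8c_0)=624c_0<1/20.$$
Stopping at $i$ would force $X>1/20$ for some $y$. □

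**Lemma III.4:** Let $q\ge2$ and $1\le h\le q$ be powers of two. There are $q^4/h$ unit vectors in dimension at most $q^3/h$ with pairwise inner products in $[-4/q,\,2h/q^2]$.

*Proof of Lemma III.4:* On the four-dimensional $\mathbb F_q$-space $V=\mathbb F_q^2\times\mathbb F_{q^2}$, let $Q(x)=x_1x_2+x_3^{q+1}$. Its polar form $B(x,y)=Q(x+y)-Q(x)-Q(y)$ is nondegenerate. Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character.

The norm $x_3^{q+1}$ takes each nonzero value $q+1$ times. Hence $\sum_x\psi(\lambda Q(x))=q\cdot(-q)$ for $\lambda\ne0$. Expand the indicator of $Q(x)=0$ in characters, and use $\lambda Q(x)+B(x,y)=\lambda Q(x+y/\lambda)-Q(y)/\lambda$. This yields
$$\sum_{Q(x)=0}\psi(B(x,y))=q^3\,1_{[y=0]}+q-q^2\,1_{[Q(y)=0]}.\tag{7}$$

Let $U$ be an additive subgroup of order $h$ of the line $\{(0,0,\lambda):\lambda\in\mathbb F_q\}$. On each translate of this line, $Q$ is a monic quadratic in $\lambda$. So the number $\nu(y)$ of zeros of $Q$ on $y+U$ is at most 2, and $\nu(0)=1$.

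Let $S$ consist of the zeros $x$ of $Q$ with $\psi(B(x,u))=1$ for all $u\in U$. Summing (7) over $y+U$ gives
$$h\sum_{x\in S}\psi(B(x,y))=q^3\,1_{[y\in U]}+qh-q^2\nu(y).$$
In particular $|S|=q(q^2-q+h)/h\le q^3/h$. Take the vectors $|S|^{-1/2}(\psi(B(x,y)))_{x\in S}$ for $y\in V/U$. Their pairwise inner products have the form $(h-q\nu)/(q^2-q+h)$ with $0\le\nu\le2$, and the denominator is at least $q^2/2$. □

*Proof of the upper bounds in Theorem III.1:* Adding isolated clients, we may assume $n\ge1/\varepsilon_0$. This changes the claimed bounds by a constant factor and, for large $\Delta$, preserves $n\le\Delta^3$. It remains to supply codebooks for Lemma III.3.

For (a), an orthonormal basis gives $k=4n$. Alternatively, let $q$ be the least power of two with $q^2\ge\max\{2/\varepsilon_0,2n\varepsilon_0\}$. Let $h$ be the largest power of two with $h\le\varepsilon_0q^2/2$. Since $n\le\Delta^3$, we have $\varepsilon_0q\le2$, so $1\le h\le q$. Moreover $q^4/h\ge4n$ and $2h/q^2\le\varepsilon_0$, and $4/q\le\rho$ for large $\Delta$. Lemma III.4 gives dimension at most
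$$q^3/h\le4q/\varepsilon_0\le C(\Delta^{3/2}+\sqrt{n\Delta}).$$

For (b), normalized random sign vectors in dimension $C\varepsilon_0^{-2}\log n$ have all pairwise inner products in $[-\varepsilon_0,\varepsilon_0]$ with positive probability, by Hoeffding's inequality.

For the other bound in (b) we use polynomial codes, as in [22]. Let $r=\lceil\log(4n)/\log\Delta\rceil$, and choose a prime $p$ with $r/\varepsilon_0\le p\le2r/\varepsilon_0$. Take the normalized indicators in $\mathbb F_p^2$ of the graphs of polynomials of degree below $r$. These are $p^r\ge4n$ vectors with inner products in $[0,\varepsilon_0]$, in dimension $p^2\le C\Delta^2\ell^2$. □

**From graphs to codes:** A geometric score of dimension $k$ can be written as $T_{uv}=[p_u,p_v]$, where $p_u\in\mathbb R^k\times\mathbb R$ and
$$[(x,\tau),(x',\tau')]=\langle x,x'\rangle-\tau\tau'.$$
Call $p$ *spacelike* if $[p,p]>0$.

*Observation 1:* Among three vectors with pairwise positive products, at least one is spacelike. Otherwise all three have $\|x\|\le|\tau|$. Two of them have $\tau\tau'\ge0$, and their product is at most $\|x\|\|x'\|-\tau\tau'\le0$.

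By Friedman's theorem [23], there is an even $m_0\ge20$ such that, for every even $m\ge m_0$, some cubic graph $H$ on $m$ vertices has second adjacency eigenvalue at most $2.9$.

Define $\mathcal G(H,b)$ by replacing each vertex of $H$ with three *blocks* of $b$ clients. Each block is an independent set. Two different blocks are completely joined if they belong to the same vertex or to adjacent vertices of $H$. There are no other edges. This graph is $11b$-regular, with $3bm$ vertices and $33b^2m/2$ edges.

The next lemma bounds many products in any representation of $H$. Applied to block sums, it will bound the average product between individual clients by $O(1/b)$.

**Lemma III.5:** Let $V'$ contain all but at most $m/400$ vertices of $H$. Suppose vectors $(s_i)_{i\in V'}$ satisfy $[s_i,s_i]=1$, with $[s_i,s_j]$ positive on edges and negative on non-edges. Then there is an independent set $J\subseteq V'$ with $|J|\ge m/1600$ and $|[s_i,s_j]|\le400$ for all $i,j\in J$.

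*Proof of Lemma III.5:* Let $\xi_0=(0,1)$. On the sheet of $\{\xi:[\xi,\xi]=-1\}$ containing $\xi_0$, minimize
$$\sum_{i\in V'}\log(1+[s_i,\xi]^2)+\log(-[\xi_0,\xi]).$$
The sum is nonnegative and the last term tends to infinity with $\|\xi\|$, so a minimizer exists. Apply a Lorentz transformation taking it to $(0,1)$. In the new coordinates write $s_i=(x_i,\tau_i)$, so $\|x_i\|^2=1+\tau_i^2$. Put
$$\zeta_i=\frac{\tau_ix_i}{1+\tau_i^2},\qquad a_i=\|\zeta_i\|^2=\frac{\tau_i^2}{1+\tau_i^2},$$
and set $\zeta_i=0$, $a_i=0$ outside $V'$.

Parametrize the sheet by $(x,\sqrt{1+\|x\|^2})$. At $x=0$, the sum has gradient $-2\sum_i\zeta_i$, and the last term has gradient of norm below 1. Therefore
$$\Big\|\sum_i\zeta_i\Big\|\le\frac12.\tag{8}$$
Since $\langle x_i,x_j\rangle=[s_i,s_j]+\tau_i\tau_j$, we also have
$$\tau_i\tau_j[s_i,s_j]\ge0\quad\Longrightarrow\quad\langle\zeta_i,\zeta_j\rangle\ge a_ia_j.\tag{9}$$

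Let $\delta=1/200$, and call $i$ *far* if $a_i\ge1-\delta$. Suppose that more than $(1-\delta)m$ vertices are far.

*Case 1: all far vertices have the same sign of $\tau_i$.* At least a $1-2\delta$ fraction of the edges have two far endpoints. By (9), the mean of $\langle\zeta_i,\zeta_j\rangle$ over edges is at least $(1-2\delta)^2-2\delta\ge0.97$. By (8) and the eigenvalue bound, it is at most $2.9/3+1/(4m^2)<0.97$. This is a contradiction.

*Case 2: both signs occur.* The larger sign class has more than three members, so there are non-adjacent far vertices $i,j$ of opposite signs. By (9), the $\zeta$-vectors of any such pair are within $2\sqrt\delta<0.15$ of each other. Hence every far vertex adjacent to neither $i$ nor $j$ has its vector within $0.3$ of $\zeta_i$. Since $\|\zeta_i\|\ge0.99$, projecting on the direction of $\zeta_i$ gives
$$\Big\|\sum_l\zeta_l\Big\|\ge0.69\big((1-\delta)m-6\big)-(\delta m+6)>\frac12.$$
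This contradicts (8).

So at least $m/400$ vertices of $V'$ are not far. They satisfy $1+\tau_i^2\le200$, so their mutual products have absolute value at most 400. Since $H$ is cubic, at least a quarter of them form an independent set. □

**Lemma III.6:** Let $1\le a\le b$ be an integer. Suppose $\mathcal G(H,b)$ has a geometric score of dimension $k$ with at most $mb^2/(1600a)$ errors. Then $\mathbb R^k$ contains at least $am/12800$ unit vectors with pairwise inner products at most $12800/a$.

*Proof of Lemma III.6:*

*Step 1: remove the errors.* Sample $a$ clients uniformly from each block. Every pair survives with probability at most $(a/b)^2$, so some sample contains at most $ma/1600$ errors. Delete their endpoints. Let $V'$ consist of the vertices of $H$ that lose at most $a/2$ clients in this deletion. At most $m/400$ vertices lie outside $V'$. Every block over $V'$ retains between $a/2$ and $a$ clients, and all remaining pairs are correct.

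*Step 2: choose blocks.* Scale each spacelike $p_u$ by a positive factor so that $[p_u,p_u]=1$. Call a block *good* if all its remaining vectors and their sum are spacelike. Every $i\in V'$ has a good block $B_i$. Otherwise, choosing a non-spacelike member or sum from each of its three blocks would contradict Observation 1.

Let $\sigma_i=\sum_{u\in B_i}p_u$. Products between different members of a block are negative, so $0<[\sigma_i,\sigma_i]\le a$. The normalized sums satisfy the hypotheses of Lemma III.5. We obtain an independent set $J$ with $|J|\ge m/1600$ on which $|[\sigma_i,\sigma_j]|\le400a$.

*Step 3: extract the code.* The union of the $B_i$, $i\in J$, is an independent set of $M\ge a|J|/2$ clients. Its matrix of products is $I-E$, with $E$ entrywise nonnegative. The entries of $E$ inside one block sum to less than $a$, because $\sigma_i$ is spacelike. Those in $B_i\times B_j$ sum to at most $400a$. Thus
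$$\sum_{u,v}E_{uv}\le400a|J|^2\le1600M^2/a.$$

Restrict to the $M'\ge M/2$ clients whose row sums in $E$ are at most $3200M/a$. The resulting matrix $I-E'$ has at most $k$ positive eigenvalues and at most one negative eigenvalue, say $-\mu$, with unit eigenvector $\omega$. If there is none, take $\mu=0$ and any unit $\omega$. The row sums give $\mu\le3200M/a$.

The matrix $I-E'+\mu\omega\omega^\top$ is positive semidefinite of rank at most $k$, with diagonal entries at least 1. At least $M'/2\ge M/4$ indices have $\omega_u^2\le4/M$. Between these indices, its off-diagonal entries are at most $4\mu/M\le12800/a$. Normalize the corresponding Gram vectors, and note that $M/4\ge am/12800$. □

**Lemma III.7:** Suppose $N$ unit vectors in $\mathbb R^k$ have pairwise inner products at most $\varepsilon\in(0,1/4]$. Then:

(a) $1/k\le3/N+2\varepsilon^{3/2}$.

(b) $1/k\le1/N+\varepsilon^2+\sqrt{(1/N+\varepsilon)(1/N+\varepsilon^3)}$.

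(c) If $N\ge\varepsilon^{-3}$, then $k\ge c\,\varepsilon^{-2}\log N/\log(1/\varepsilon)$.

*Proof of Lemma III.7:* Let $S$ be the Gram matrix of the vectors $x_u$. Put $w_{uv}=\max\{0,-S_{uv}\}$ and $\phi_j=1/N+\varepsilon^j$. Averages below are over all $N^2$ ordered pairs. The average $j$th power of the positive part of $S_{uv}$ is at most $\phi_j$. Since $\sum S_{uv}^j=\|\sum_ux_u^{\otimes j}\|^2\ge0$, the average of $w_{uv}^j$ is also at most $\phi_j$ for odd $j$.

For (a), let $P_u=\sum_vw_{uv}$ and $Q_u=\sum_vw_{uv}^2$. Then
$$Q_u^2=\Big\langle x_u,\sum_vw_{uv}x_v\Big\rangle^2\le\Big\|\sum_vw_{uv}x_v\Big\|^2\le Q_u+\varepsilon P_u^2,$$
so $Q_u\le1+\sqrt\varepsilon P_u$. As $S$ has trace $N$ and rank at most $k$,
$$\frac1k\le\frac{\|S\|_F^2}{N^2}\le\phi_2+\frac1N+\sqrt\varepsilon\,\phi_1\le\frac3N+2\varepsilon^{3/2}.$$

The entrywise $r$th power of $S$ has trace $N$ and rank at most $\binom{k+r-1}{r}$. The same rank inequality, followed by Cauchy–Schwarz for the average of $w_{uv}^{2r}$, gives
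$$\binom{k+r-1}{r}^{-1}\le\phi_{2r}+\sqrt{\phi_{2r-1}\phi_{2r+1}}.$$
The case $r=1$ is (b).

For (c), take the largest $r$ with $\varepsilon^{-(2r+1)}\le N$. Then $r\ge1$ and $5r\ge\log N/\log(1/\varepsilon)$. The right side is at most $4\varepsilon^{2r}$, and the binomial coefficient is at most $(e(k+r)/r)^r$. Hence $k\ge r(\varepsilon^{-2}/(4e)-1)\ge cr\varepsilon^{-2}$. □

*Proof of Theorem III.2 and the lower bounds in Theorem III.1:* Let $b=\lfloor\min\{\Delta/11,\,n/(3m_0)\}\rfloor$, and let $m$ be the largest even integer at most $n/(3b)$. For large $\Delta$, we have $b\ge c\Delta$, $m\ge m_0$ and $bm\ge n/6$. Add isolated clients to $\mathcal G(H,b)$ until it has $n$ vertices.

For an error-free score, Lemma III.6 with $a=b$ gives a code with $N\ge cn$ and $\varepsilon\le C/\Delta$. Parts (a) and (b) of Lemma III.7 yield
$$k\ge c\min\{n,\Delta^{3/2}\}\qquad\text{and}\qquad k\ge c\min\{\sqrt{n\Delta},\Delta^2\}.$$
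These prove Theorem III.1(a), and also part (b) for $n\le\Delta^4$.

Now let $n\ge\Delta^4$, so that $b=\lfloor\Delta/11\rfloor$ and $m\ge n/\Delta$. Given $\eta\in[1/\Delta,c]$, take $a=\lfloor1/(26400\eta)\rfloor\le b$. Then $\eta|\mathcal E|\le mb^2/(1600a)$, so Lemma III.6 applies. Its code has $\varepsilon=12800/a\in[\eta,C\eta]$, which is at most $1/4$ for small $c$. Its size satisfies
$$N\ge m\ge n/\Delta\ge\max\{n^{3/4},\varepsilon^{-3}\}.$$
Lemma III.7(c) proves Theorem III.2. Taking $\eta=1/\Delta$ completes Theorem III.1(b). □

**Consistency:** Let $\tilde G$ be the operator that averages over closed neighborhoods. The robustness analysis in [1] assumes that the true embeddings are nearly unchanged by $\tilde G^L$, where $L$ is the number of layers. Exact reconstruction can force the opposite, in any dimension.

**Theorem III.8:** Let $H$ be a connected $d$-regular graph with second adjacency eigenvalue $(1-\gamma)d$. Replace its vertices by independent blocks of size $b\ge2$, and its edges by complete bipartite graphs. Let $Z=[z_1,\dots,z_n]$ satisfy $\sum_uz_u=0$, with every edge shorter than every non-edge. Then
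$$\|Z\tilde G^L\|_F^2\le\frac4{\gamma b}\|Z\|_F^2\qquad\text{for all }L\ge1.$$
In contrast, some nonzero centered $Z'$ satisfies $\|Z'\tilde G-Z'\|_F\le\gamma\|Z'\|_F$.

*Proof of Theorem III.8:* Scale so that edges have length at most 1 and non-edges have length at least 1. Let $\mu_i$ and $v_i$ be the centroid and variance of block $i$. Then $v_i\ge(b-1)/(2b)\ge1/4$, so $\|Z\|_F^2/n\ge1/4$.

Averaging squared distances between adjacent blocks gives $\|\mu_i-\mu_j\|^2+v_i+v_j\le1$. Hence $\|\mu_i-\mu_j\|^2\le1/b$. By the spectral gap, the mean of $\|\mu_i\|^2$ is at most $1/(2\gamma b)$.

Column $u$ of $Z\tilde G$ puts weight $1/(db+1)$ on $z_u$ and spreads the rest evenly over the adjacent centroids. Convexity and $\gamma\le2$ give
$$\|Z\tilde G\|_F^2\le\Big(\frac1b+\frac2{\gamma b}\Big)\|Z\|_F^2\le\frac4{\gamma b}\|Z\|_F^2.$$
Further layers do not increase the norm, because $\tilde G$ is symmetric and stochastic. For $Z'$, extend a second eigenvector of $H$ to be constant on blocks. Its eigenvalue under $\tilde G$ is $1-\gamma db/(db+1)$. □

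## IV. Results and Discussion

**Choice of generator:** ❶ Unit embeddings with one scalar bias are worst-case optimal among all geometric scores. This holds up to a constant when $n$ is polynomial in $\Delta$, and up to $O(\log\Delta)$ in general. Hyperbolic geometry and client-specific thresholds can gain no more than that. ❷ Separate source and target vectors need only $2\Delta+1$ dimensions [6]. Using a geometric score therefore costs a factor $\Omega(\Delta\log n/\log\Delta)$ in the worst case when $n\ge\Delta^3$.

**Margin:** Our margin of order $1/\Delta$ cannot be improved in any dimension when $n\ge2\Delta$. Suppose unit vectors represent $K_{\Delta,\Delta}$ with inner products at least $\theta$ on edges and at most $\theta-\kappa$ on non-edges. Expanding the squared distance between the sums of the two sides gives $\kappa(\Delta-1)\le1-\theta\le2$.

**Uniqueness and robustness:** In Theorem III.8, take $H$ to be a long cycle and $b\gg1/\gamma$. The graph then admits very consistent embeddings. Yet one round of averaging removes almost all the variance of any embedding that reconstructs it by a distance threshold. On such graphs the generator and the aggregation should act on different representations. Panacea allows this, since it applies an MLP before the generator.

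**Limitations:** The bounds are worst-case, and their constants are too large to prescribe a dimension for the datasets of [1]. They concern what embeddings can represent, not what training finds. The lower bounds do not cover decoders that apply an arbitrary network to a pair of embeddings, and we prove no matching upper bound for Theorem III.2.

For superpolynomial $n$, a gap of at most $O(\log\Delta)$ remains. By Lemma III.6, an upper bound of $o(\Delta^2\log n)$ would produce spherical codes in dimension $o(\varepsilon^{-2}\log N)$, beating random coding by an unbounded factor.

## V. Concluding Remarks

We related the reconstruction of client graphs to spherical codes by reductions in both directions. For sufficiently large degree, these determine the worst-case embedding dimension up to a constant when the number of clients is polynomial in the degree, and up to a logarithm of the degree otherwise. The dimension is at least quadratic in the degree once $n\ge\Delta^3$, and it stays at order $\Delta^{3/2}$ throughout $\Delta^{3/2}\le n\le\Delta^2$. A natural next question is how it falls to $O(\Delta)$ as the score matrix is allowed more negative eigenvalues.

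## References

[1] W. Lin, H. Lan, H. He, and B. Li, "Graph-relational federated learning: Enhanced personalization and robustness," *IEEE Trans. Dependable Secure Comput.*, 2025, doi: 10.1109/TDSC.2025.3574329.

[2] A. Shamsian, A. Navon, E. Fetaya, and G. Chechik, "Personalized federated learning using hypernetworks," in *Proc. ICML*, 2021.

[3] B. Nguyen et al., "Sheaf hypernetworks for personalized federated learning," 2024, arXiv:2405.20882.

[4] T. N. Kipf and M. Welling, "Variational graph auto-encoders," 2016, arXiv:1611.07308.

[5] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *Proc. FOCS*, 1985.

[6] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis, "Node embeddings and exact low-rank representations of complex networks," in *Proc. NeurIPS*, 2020.

[7] P. Frankl and H. Maehara, "The Johnson–Lindenstrauss lemma and the sphericity of some graphs," *J. Combin. Theory Ser. B*, vol. 44, 1988.

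[8] J. Reiterman, V. Rödl, and E. Šiňajová, "Embeddings of graphs in Euclidean spaces," *Discrete Comput. Geom.*, vol. 4, 1989.

[9] H. Maehara, "Dispersed points and geometric embedding of complete bipartite graphs," *Discrete Comput. Geom.*, vol. 6, 1991.

[10] Y. Bilu and N. Linial, "Monotone maps, sphericity and bounded second eigenvalue," *J. Combin. Theory Ser. B*, vol. 95, 2005.

[11] C. Seshadhri, A. Sharma, A. Stolman, and A. Goel, "The impossibility of low-rank representations for triangle-rich complex networks," *Proc. Nat. Acad. Sci.*, vol. 117, 2020.

[12] D. Avdiukhin, V. Chatziafratis, O. Fischer, and G. Yaroslavtsev, "Embedding dimension of contrastive learning and k-nearest neighbors," in *Proc. NeurIPS*, 2024.

[13] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[14] G. A. Kabatiansky and V. I. Levenshtein, "On bounds for packings on a sphere and in space," *Probl. Inf. Transm.*, vol. 14, 1978.

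[15] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[16] A. Tietäväinen, "Bounds for binary codes just outside the Plotkin range," *Inf. Control*, vol. 47, 1980.

[17] I. Balla, "Equiangular lines via matrix projection," 2021, arXiv:2110.15842.

[18] E. Räty, B. Sudakov, and I. Tomon, "Positive discrepancy, MaxCut, and eigenvalues of graphs," 2023, arXiv:2311.02070.

[19] R. Calderbank and W. M. Kantor, "The geometry of two-weight codes," *Bull. London Math. Soc.*, vol. 18, 1986.

[20] D. A. Spielman and S.-H. Teng, "Spectral partitioning works: Planar graphs and finite element meshes," *Linear Algebra Appl.*, vol. 421, 2007.

[21] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989.

[22] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

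[23] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.
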